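# Distance-Based Message Passing Has Bounded Depth in Three Dimensions, but Not in Six

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation power of distance-based networks for point clouds is described by the Euclidean Weisfeiler–Leman test, 1-EWL, with one iteration per layer. Two iterations suffice for generic clouds in $\mathbb R^3$, while some pairs are never separated. We study the pairs in between. We prove that 1-EWL stabilizes on every three-dimensional cloud within an absolute constant number of iterations, whatever the number of points. A network of fixed depth therefore has the separation power of all distance-based message-passing networks combined. We also show that this fails in $\mathbb R^6$, by constructing pairs of $n$-point clouds that are first separated after $3\log_2 n+O(1)$ iterations.

## 1 Introduction

A simple way to process $n$ points in $\mathbb R^d$ invariantly is to pass messages on the complete graph whose edges carry the pairwise distances. A network of this kind with $T$ layers separates at most the pairs that $T$ iterations of the 1-EWL test separate.

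Hordan, Amir, Gortler and Dym (2024) proved that two iterations suffice for almost all clouds. Their experiments use *Hard* pairs, which need exactly two iterations, and a *Harder* pair, which no number of iterations separates. Nothing in this picture excludes pairs that are separated, but only after very many iterations. Such pairs exist for combinatorial graphs, where the number of iterations can be linear in $n$. This suggests two questions.

**Question 1.** Is there one depth at which 1-EWL reaches its full power on all clouds in $\mathbb R^3$?

**Question 2.** Is there such a depth in every fixed dimension?

One might expect both answers to be positive for a trivial reason, since every point hears from every other point in each iteration. In fact the answers differ. Our results are:

1. In $\mathbb R^6$, some separable pairs need $3\log_2 n+O(1)$ iterations (Theorem 3.1).
2. In $\mathbb R^3$, the test stabilizes within an absolute constant number of iterations, with no genericity assumption and with arbitrary point labels (Theorem 4.1).
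3. In $\mathbb R^3$, a continuous network of constant depth and width $O(n)$ attains the full power of the test (Corollary 5.1).

**Disambiguation: depth and completeness.** Our bound concerns the time at which the test stops gaining information. The test remains incomplete. The bound comes from a compactness argument, and we do not obtain a numerical value for it.

### 1.1 Related Work

**Euclidean WL.** The Hard and Harder pairs are due to Pozdnyakov et al. (2020) and Pozdnyakov and Ceriotti (2022). The closest result to ours is that of Delle Rose et al. (2023): three iterations of $(d-1)$-WL are complete in $\mathbb R^d$. This bounds the useful depth of 1-EWL in the plane, but it does so through completeness, which fails in $\mathbb R^3$. Li et al. (2025) run 1-EWL until it stabilizes and show that it identifies every cloud outside a highly symmetric family. Dym et al. (2026) obtain a complete architecture of fixed depth by adding vector features. We know of no earlier bound independent of $n$ for 1-EWL on all clouds in $\mathbb R^3$, and of no unbounded lower bound in a fixed dimension.

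**Depth lower bounds.** Linear lower bounds for graphs were proved by Krebs and Verbitsky (2015) and Kiefer and McKay (2020). Joshi et al. (2023) give depth lower bounds for sparse geometric graphs. These rely on large graph diameter, whereas our graphs have diameter one.

**Uniformly distributed measures.** We use structure theorems of Kirchheim and Preiss (2002) and Laurain and Petrache (2019). The latter list the classification of discrete uniformly distributed measures as open even in the plane. Our proof does not require it.

### Mathematical Notation

Multisets are written $\{\!\{\cdot\}\!\}$. For a finite set $A$, put $\langle x,A\rangle=\{\!\{\langle x,a\rangle:a\in A\}\!\}$. A point of $S^2$ has coordinates $(u,v,z)$, and a *parallel* is a level set of $z$. Distances are Euclidean. A subset of a space is *$\rho$-dense* if every point is within distance $\rho$ of it. Integrals over $S^2$ use normalized area. We write $P_\ell$ for the Legendre polynomials and $Y_\ell^m$ for the standard orthonormal spherical harmonics.

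## 2 The 1-EWL Test and Its Depth

Let $X=(x_1,\dots,x_n)$. The initial color $C_0(i)$ is a label, such as an atom type, and is constant for unlabeled clouds. The update rule is

$$C_{t+1}(i)=\Big(C_t(i),\ \{\!\{(C_t(j),\|x_i-x_j\|):j\ne i\}\!\}\Big).$$

Two clouds are *separated by $t$ iterations* if their multisets of colors $C_t$ differ. A *$t$-class* consists of all points with a given color at time $t$. A cloud is *stable at time $t$* if its $t$-classes and $(t+1)$-classes coincide. The classes then never change again.

**Lemma 2.1.** If $X$ is stable at time $T$ and $T+1$ iterations do not separate $X$ from $Y$, then no number of iterations does.

*Proof.* Every color of $Y$ at time $T+1$ occurs in $X$, where the colors at times $T$ and $T+1$ are in bijection. So the joint partition of the two index sets is stable at time $T$. Each of its classes has equally many points from $X$ and from $Y$. ∎

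## 3 1-EWL Needs Logarithmic Depth in $\mathbb R^6$

We arrange rings of points so that information travels around a cycle, and each lap reveals one more binary digit of a point's position.

**Theorem 3.1.** For every $L\ge3$ there are two unlabeled clouds of $5\cdot2^L$ points in $\mathbb R^6$ that are separated by $3L+4$ iterations of 1-EWL, but not by $3L-5$.

*Proof.* Let $N=2^L$ and $\zeta=e^{2\pi i/N}$. For $\sigma=\pm1$, define five curves in $\mathbb C^3=\mathbb R^6$:

$$\gamma_1(w)=(w,w^2,0),\qquad \gamma_2(w)=(0,w,w),\qquad \gamma_3(w)=(w,0,w),$$
$$\gamma_4(w)=(0,w,iw),\qquad \gamma_5(w)=(\sigma iw,0,w).$$

The cloud $X_\sigma$ consists of the points $s\,\gamma_s(\zeta^a)$, indexed by $(s,a)$ with $1\le s\le5$ and $a\in\mathbb Z/N$. We call $s$ the *ring* of the point. Distances are determined by the rings and the real inner products $\langle\gamma_s(\zeta^a),\gamma_{s'}(\zeta^b)\rangle$. Up to exchanging the two points, these are:

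| $(s,s')$ | inner product |
|---|---|
| $(1,2),(1,4)$ | $\operatorname{Re}\zeta^{2a-b}$ |
| $(1,3),(2,3),(2,5)$ | $\operatorname{Re}\zeta^{a-b}$ |
| $(4,3),(4,5)$ | $\operatorname{Re}(i\zeta^{a-b})$ |
| $(4,2)$ | $\operatorname{Re}((1+i)\zeta^{a-b})$ |
| $(5,1)$ | $\operatorname{Re}(\sigma i\zeta^{a-b})$ |
| $(5,3)$ | $\operatorname{Re}((1+\sigma i)\zeta^{a-b})$ |
| $(s,s)$ | a function of $a-b$, independent of $\sigma$ |

*Lower bound.* Put

$$e_t(1)=\lfloor t/3\rfloor,\qquad e_t(3)=e_t(5)=\lfloor (t+1)/3\rfloor,\qquad e_t(2)=e_t(4)=\lfloor (t+2)/3\rfloor.$$

We claim that for $t\le3L-5$, the color $C_t(s,a)$ depends only on $s$ and on $a$ modulo $2^{e_t(s)}$, and not on $\sigma$. This is clear for $t=0$. Assume it for some $t\le3L-6$.

Shift $a$ by a multiple $\delta$ of $2^{e_{t+1}(s)}$. Its distances to ring $s'$ are preserved if we shift $b$ by

- $2\delta$, when $s=1$ and $s'\in\{2,4\}$;
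- $\delta/2$, when $s\in\{2,4\}$ and $s'=1$;
- $\delta$, otherwise.

In each case the shift of $b$ is a multiple of $2^{e_t(s')}$, so it preserves colors at time $t$. A change of $\sigma$ is compensated by shifting $b$ by $0$, $\pm N/4$ or $N/2$. This also preserves colors, because $e_t\le L-2$. The claim follows.

*Upper bound.* Call a set of indices *marked* at time $t$ if, in both clouds, it consists of the points whose color lies in one common list. Both clouds are centered, so

$$\sum_j\|x_i-x_j\|^2=n\|x_i\|^2+\sum_j\|x_j\|^2. \tag{1}$$

Hence each ring is marked at time $1$. Given a marked set, one more iteration detects the points at any prescribed distance from some member of it.

Let $H_j(s)=\{(s,a):2^j\mid a\}$. Using the distance that corresponds to inner product $1$ in the table, we mark in successive iterations

$$H_j(1)\ \to\ H_{j+1}(2)\ \to\ H_{j+1}(3)\ \to\ H_{j+1}(1).$$

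So the single points $(1,0)$ and $(2,0)$ are marked by time $3L+1$. In the same way they mark $(4,0)$ and $(5,0)$, and then $(4,0)$ marks $(3,N/4)$ by time $3L+3$. The table entry for $(5,0)$ and $(3,N/4)$ equals $\sigma$. The next iteration therefore separates $X_1$ from $X_{-1}$. ∎

## 4 1-EWL Has Bounded Depth in $\mathbb R^3$

**Theorem 4.1.** There is an absolute constant $T$ such that every finite labeled cloud in $\mathbb R^3$ is stable at time $T$. Consequently, any two such clouds that 1-EWL separates are separated by $T+1$ iterations.

*Proof idea.* We may take the points to lie on $S^2$. The spherical harmonic components of a class are then constant on the classes of the next iteration. An orthogonality argument shows that the test stops soon after it finds a small class or a distinguished axis.

The main task is to show that some nonconstant harmonic of bounded degree is found in bounded time. Otherwise, the classes remain spherical designs of high strength for many iterations. If the strength stays roughly constant, a class looks at its natural scale either like a discrete set or like a family of parallel lines. Euler's formula excludes the first picture, and the hairy ball theorem excludes the second. If the strength drops by a factor of three, we show that it then falls from $k$ to at most $k^{2/3}$ in each iteration. This quickly confines a class to an orbit of a finite group, which is impossible for a design of high strength.

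Once a harmonic of bounded degree is found, the classes lie on algebraic curves of bounded degree. We show that a suitable one of these curves contains a circle, and that this circle yields an axis. Appendix A gives the full proof. ∎

## 5 EWL-Equivalent GNNs of Constant Depth

Theorem 4.1 combines with the intrinsic-dimension argument of Hordan et al. (2024).

**Corollary 5.1.** For every $n$ there is a continuous, piecewise polynomial, distance-based message-passing network on $\mathbb R^{3\times n}$, with $T+1$ layers and $O(n)$ features per point, that separates every pair separated by any distance-based message-passing network of any depth.

*Proof.* Start from constant features and set

$$h_i^{t+1}=\big(h_i^t,\ \mathrm{Embed}_t\{\!\{(h_j^t,\|x_i-x_j\|^2):j\neq i\}\!\}\big).$$

Inductively, the possible inputs of $\mathrm{Embed}_t$, in all orderings, form a finite union of semialgebraic images of $\mathbb R^{3\times n}$. By Theorem B.4, we can choose $\mathrm{Embed}_t$ injective on these multisets, with $6n+1$ outputs. Choose the readout in the same way. The network then simulates $T+1$ iterations of 1-EWL exactly, and Theorem 4.1 applies. ∎

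### Future Work

The least dimension with unbounded depth is $4$, $5$ or $6$. We conjecture that it is $6$, since the cycle in Theorem 3.1 appears to need three orthogonal planes. We also leave open the optimal value of $T$, and whether $O(\log n)$ iterations suffice in every fixed dimension.

# Appendix

## A: Proofs

### A.1 Reduction to the Sphere

Center the cloud. After one iteration, the points of a class share their norm, by (1). They also share their label and their multiplicity, meaning the number of points with the same position and label. From then on, classes at the origin neither split nor cause splits.

Delete those classes, merge repeated points, scale each point to $S^2$, and restart the clock. Each class is now a finite subset of $S^2$. Points of different classes are regarded as distinct even if their positions coincide. Two points $x,x'$ of a $t$-class stay together exactly when $\langle x,A\rangle=\langle x',A\rangle$ for every $t$-class $A$.

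A function on $S^2$ is *known at time $t$* if it is constant on every $t$-class. For a function $f$ on the cloud, its *component of degree $\ell$* is the spherical harmonic

$$f_\ell(x)=(2\ell+1)\sum_y f(y)P_\ell(\langle x,y\rangle).$$

It satisfies $\int f_\ell\, h=\sum_y f(y)h(y)$ for every harmonic $h$ of degree $\ell$. The components of a class are those of its indicator. The update rule gives:

**(K)** If $f$ is constant on $t$-classes, then every $f_\ell$ is known at time $t+1$.

A *$\tau$-design* is a set whose components of degrees $1,\dots,\tau$ vanish. It averages polynomials of degree at most $\tau$ exactly. In particular, it cannot lie in the zero set of a polynomial of degree at most $\tau/2$ that is not identically zero on $S^2$.

### A.2 Small Classes and Axes Stop the Test

A *split at time $t$* is a function $f=1_B/|B|-1_A/|A|$, where $B$ is a $(t+1)$-class properly contained in a $t$-class $A$. Its *leading component* is its nonzero component of least degree.

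**Lemma A.1.** If the leading components of all splits at times $\ge t$ lie in a space $W$, then the cloud is stable at time $t+2\dim W$.

*Proof.* Let $f$ and $g$ be splits at times $s$ and $s'\ge s+2$. By (K), $f_\ell$ is constant on $s'$-classes. So $\int g_\ell f_\ell=\sum_y g(y)f_\ell(y)=0$ for every $\ell$, and the two leading components are orthogonal. Splits at all the times $t,t+2,\dots,t+2\dim W$ would give too many orthogonal vectors in $W$. ∎

**Lemma A.2.** If a $t$-class $A$ has at most $M$ points and contains two linearly independent vectors, then the cloud is stable at time $t+O_M(1)$.

*Proof.* The inner products with these two vectors determine a point of $S^2$ up to two choices. So every later class has at most $2M^2$ points. By polynomial interpolation, every later split has a nonzero component of degree less than $2M^2$. Apply Lemma A.1. ∎

For a class $A$ that avoids the poles, let $G(A)$ be the cyclic group of rotations about the $z$-axis that preserve $A$. Put $m(A)=|G(A)|$. The next proof extends agreement from one sector to the whole circle, an idea also used in the planar reconstruction of Delle Rose et al. (2023).

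**Lemma A.3.** There is an absolute integer $C$ with the following property. If a $t$-class $A$ lies in $\{z=\pm h\}$ with $0\le h<1$, then some $(t+2)$-class $B\subseteq A$ is covered by $C$ orbits of $G(A)$.

*Proof.* We may assume $|A|\ge50$, so that one of the circles contains $25$ points. Put $r=\sqrt{1-h^2}$. Let $\epsilon\in(0,\pi]$ be least such that some $x\in A$ has at least $25$ points of $A$, itself included, within distance $2r\sin(\epsilon/2)$. An arc of angular length less than $\epsilon$ contains at most $24$ points of $A$, so an arc of length $\epsilon$ contains at most $48$.

Let $B$ be the $(t+2)$-class of $x$. For $x'\in B$, its *sector* is the set of longitudes within $\epsilon$ of that of $x'$. Its *patch* is the part of $A$ in this sector. Each patch has at least $25$ points.

The inner products of $x'$ with its patch lie in the intervals $\pm h^2+r^2[\cos\epsilon,1]$. We have $\cos\alpha-\cos(\alpha+\epsilon)\ge1-\cos\epsilon$ for $0\le\alpha\le\pi-\epsilon$. Hence all points of $A$ giving such inner products lie on eight arcs of length at most $\epsilon$. Their inner products and $(t+1)$-classes form a list of at most $384$ entries, which is the same for all $x'\in B$. Each entry allows at most four positions relative to $x'$. So the patches, with their centers and $(t+1)$-colors, fall into boundedly many types up to rotation about the axis.

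It remains to show that a rotation $R$ matching two colored patches preserves $A$. Put $g=1_A-1_{R^{-1}A}$. It vanishes in the first sector. For every $y$ in the first patch,

$$\langle y,A\rangle=\langle Ry,A\rangle=\langle y,R^{-1}A\rangle .$$

If $g\ne0$, the maximum of $\langle y,\cdot\rangle$ on $\operatorname{supp}g$ is therefore attained at least twice. On each circle, it can only be attained at the first point of $\operatorname{supp} g$ on either side of the sector. Thus $y$ is equidistant from two of at most four fixed points.

The patch consequently lies on at most six bisecting great circles. Each meets $A$ in at most four points; when $h=0$, none of them is the equator. This gives at most $24$ points, a contradiction. ∎

**Lemma A.4.** If $z^2$ is known at time $t$, then the cloud is stable at time $t+O(1)$.

*Proof.* Each class either consists of poles or avoids them. A split of a polar class has leading component proportional to $z$. By Lemma A.1, we may assume that nonpolar classes exist.

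Let $A$ be a nonpolar $t$-class, let $B$ be given by Lemma A.3, and let $D$ be any nonpolar $(t+3)$-class. Fix a value in the multiset $\langle x,B\rangle$, which is common to all $x\in D$. For each $b\in B$, at most four points on the circles of $D$ have this inner product with $b$. By rotation equivariance,

$$D\text{ is covered by }4C\text{ orbits of }G(A). \tag{2}$$

A $G(D)$-orbit meets exactly $m(D)/\gcd(m(D),m(A))$ orbits of $G(A)$. Hence $m(D)$ divides $(4C)!\,m(A)$. Let $m$ be the greatest common divisor of $m(A)$ over all nonpolar $t$-classes. Then $m(D)\le(4C)!\,m$.

Now apply (2) with $D$ in the role of $A$. Every nonpolar $(t+6)$-class has at most $Mm$ points, where $M=4C\cdot(4C)!$. Rotation by $2\pi/m$ preserves all $t$-classes, and hence all later classes. So a nonpolar split $f$ at a time $\ge t+6$ is invariant under this rotation and is supported on at most $M$ of its orbits.

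Consider the Fourier coefficients of $f$ on each of its circles. They vanish at frequencies not divisible by $m$. By the Vandermonde determinant, one of them is nonzero at a frequency in $\{0,m,\dots,(M-1)m\}$. Moreover, if $f$ annihilates both $Y^j_{|j|}$ and $Y^j_{|j|+1}$, then its coefficient at that frequency vanishes on each circle. In that case it annihilates every $Y_\ell^j$.

The leading component of $f$ therefore lies in the span of $Y^j_{|j|}$ and $Y^j_{|j|+1}$ with $m\mid j$ and $|j|\le Mm$. This space contains $z$ and has dimension $4M+2$. Apply Lemma A.1. ∎

### A.3 Limits of Slowly Stabilizing Clouds

Suppose from now on that the first assertion of Theorem 4.1 is false. For each $\nu\in\mathbb N$, choose a cloud that is not stable at time $\nu$. Choose in it nested classes $A_0\supseteq A_1\supseteq\cdots$, where $A_t$ is a $t$-class. We suppress $\nu$ from the notation.

Fix a free ultrafilter on $\mathbb N$. All limits are taken along it, and "most" means "all in a set belonging to it". By Lemmas A.2 and A.4, for all fixed $t,M$ and most $\nu$:

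**(H1)** Every $t$-class has more than $M$ points.

**(H2)** No function $\langle x,e\rangle^2$ with $e\ne0$ is known at time $t$.

For (H1), note that a class contained in $\{\pm e\}$ makes $\langle x,e\rangle^2$ known one step later.

We use two kinds of limit.

*Global limit.* Give $A_t$ its uniform probability measure on $S^2$.

*Blow-up.* Suppose $\rho=\rho(\nu)\to0$ and, for each fixed $t$, the class $A_t$ is $\rho$-dense for most $\nu$. Choose base points $o(\nu)$, rotate them to the north pole, and use the chart $(u,v)/\rho$ on the upper hemisphere. Weight the points of $A_t$ equally, so that the ball of radius $2\rho$ about any point of $A_{t+1}$ has mass $1$. Then every ball of radius $\rho$ centered on $S^2$ has mass at most $1$, and every such ball of radius $3\rho$ has mass at least $1$.

In both settings, let $\mu_t$ be the vague limit of these measures as $\nu\to\infty$, and let $S_t$ be the limit of the sets $A_t$. Put $\mu=\lim_t\mu_t$ and $S=\bigcap_tS_t$. On any fixed compact set, $A_t$ and its measure approximate $S$ and $\mu$ arbitrarily well, for most $t$ and then most $\nu$.

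**Lemma A.5.** The measure $\mu$ is uniformly distributed and has support $S$. In a blow-up, its profile $r\mapsto\mu(B(x,r))$, $x\in S$, does not depend on the base points.

*Proof.* All points of $A_{t+1}$ have the same multiset of distances to $A_t$. So for continuous, compactly supported $\phi$, the integral $\int\phi(\|x-y\|)\,d\mu_t(y)$ is independent of $x\in S_{t+1}$ and of the base points. The same then holds for $\mu$ and $x\in S$. We have $\mu\ne0$ and $\operatorname{supp}\mu\subseteq S$. Thus all balls about some point of $S$ have positive mass, and so do all balls about every point of $S$. ∎

By Theorems B.1 and B.2, there are three possibilities, distinguished by the profile:

- $S$ is the whole sphere or plane.
- $S$ is locally finite, and its points have equal masses.
- $\mu$ is a multiple of arclength on congruent circles or lines at constant mutual distances.

In the last case, a blow-up consists of parallel lines, because it is $1$-dense. A global limit is one circle or a pair of opposite circles, because circles on $S^2$ at constant distance are coaxial.

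### A.4 Three Auxiliary Lemmas

The first lemma uses power sums as in linear regression without correspondences (Tsakiris et al. 2020).

**Lemma A.6.** Let $F$ be a set of $N$ points spanning $\mathbb R^3$. Suppose the normalized moments of a finite set $E$, up to order $N$, are sufficiently close to those of $F$. Then at most $N^3$ vectors $x$ share any given multiset $\langle x,E\rangle$.

*Proof.* Consider the forms $q_j(x)=|E|^{-1}\sum_{y\in E}\langle x,y\rangle^j$ for $1\le j\le N$, extended bilinearly to $\mathbb C^3$. For $E=F$, Newton's identities show that their only common zero is $0$. By compactness of the unit sphere of $\mathbb C^3$, this persists under small perturbations. Every fiber of $(q_1,\dots,q_N)$ is then a bounded complex affine variety, hence finite. Bézout's theorem bounds its size by $N^3$. ∎

**Lemma A.7.** For each $M$ there is $\delta>0$ such that no geodesic triangulation of $S^2$ has vertex degrees at most $M$, at most $M$ distinct edge lengths, and all triangle areas less than $\delta$.

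*Proof.* Introduce one unknown for each type of corner, as specified by the side lengths of its triangle. There are at most $M^3$ unknowns. Require the corners to sum to $2\pi$ at each vertex and to $\pi$ in each triangle. With $V$ vertices and $F$ triangles, this system implies $2V=F$. Euler's formula gives $2V=F+4$, so the system is inconsistent.

For fixed $M$, only finitely many sets of equations can arise. Hence there is $\delta>0$ such that none of them can be satisfied with all errors less than $\delta$. The true spherical angles satisfy the system with errors equal to the triangle areas. ∎

The third lemma bounds what physicists call the order of anticoherence of a spin state. See Martin, Weigert and Giraud (2019) for the expected square-root behavior.

**Lemma A.8.** Let $p\ne0$ be a real spherical harmonic of sufficiently large degree $k$. Then $\int p^2h\ne0$ for some harmonic $h$ whose degree lies in $[1,k^{2/3}]$. If $p$ is zonal, $h$ can be taken of degree $2$.

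*Proof.* Normalize so that $\int p^2=1$. The form $\xi\mapsto\int p(x)(x\cdot\xi)^k$ on $\mathbb C^3$ vanishes at some $\xi\ne0$ with $\xi\cdot\xi=0$. Choose coordinates in which $\xi$ is proportional to $(1,i,0)$. Since $p$ is real, this gives $p=\sum_{|m|<k}c_mY_k^m$.

Put $I_r(m)=\int|Y_k^m|^2z^r$. Legendre's equation and integration by parts give

$$(r+2)\big[(2k+1)^2-(r+2)^2\big]I_{r+2}=(r+1)\Big[\big(4k(k+1)-4m^2-2(r+1)^2\big)I_r+r(r-1)I_{r-2}\Big].$$

So for even $r$, $I_r$ is an even polynomial in $m$ of degree exactly $r$.

Let $L$ be the largest even integer not exceeding $k^{2/3}$. If the first assertion fails, then $\int p^2z^r=\int z^r$ for $r\le L$. Since $\sum_m|Y_k^m|^2=2k+1$, every even polynomial $g$ of degree at most $L$ then satisfies

$$\sum_{|m|<k}|c_m|^2g(m)=\frac1{2k+1}\sum_{|m|\le k}g(m).$$

Take $g(m)=T_L(m/(k-1))$, where $T_L$ is the Chebyshev polynomial. Then $|g(m)|\le1$ for $|m|<k$. For large $k$,

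$$g(\pm k)\ge\tfrac12\big(1+\sqrt{2/(k-1)}\big)^L>2k.$$

The left side of the identity is at most $1$ and the right side exceeds $1$, a contradiction.

For the second assertion, the recurrence gives $I_2(0)=\frac{2k(k+1)-1}{4k(k+1)-3}\ne\frac13$. ∎

### A.5 A Harmonic of Bounded Degree Becomes Known

Let $k_t$ be the least positive degree of a nonzero component of any $t$-class. This sequence is nonincreasing in $t$. Every $t$-class is a $(k_t-1)$-design, and some nonzero harmonic of degree $k_t$ is known at time $t+1$.

**Proposition A.9.** For some fixed $t$, $\lim_\nu k_t<\infty$.

*Proof.* Suppose $k_t\to\infty$ for every fixed $t$. There are two cases.

**Case 1: for some $t$, we have $3k_t<k_0$ for most $\nu$.**

*The degree falls quickly.* Let $s\ge t$, and let $p\neq0$ be a harmonic of degree $k_s$ known at time $s+1$. Take $h$ from Lemma A.8. Since $\deg(p^2h)<k_0$, we have $\sum_{A_0}p^2h\ne0$. As $p^2$ is constant on $(s+1)$-classes, $h$ has nonzero sum over one of them. Hence $k_{s+1}\le k_s^{2/3}$. The same argument shows that $p$ is not zonal, since otherwise $k_{s+1}\le2$.

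Now fix $s=t+6$ and $k=k_s$, with $p$ as above. Since $(3/2)^6>11$, we have $k^{11}\le k_0$.

*Some class has at most $4k^2$ points.* This step is modeled on the Laplacian algebras of Mendes and Radeschi (2020). Let $F$ be a polynomial of degree less than $k_0/2$ that is known at some time. By the design property, the terms of its harmonic expansion are components of $F1_{A_0}/|A_0|$. So by (K), its spherical Laplacian $\Delta F$ is known one step later. The identity

$$2\nabla F\cdot\nabla G=\Delta(FG)-F\Delta G-G\Delta F$$

shows that $q=|\nabla p|^2$ is known at time $s+2$. It also shows that $J=q|\nabla q|^2-(\nabla p\cdot\nabla q)^2$ is known at time $s+3$.

Suppose $J\equiv0$. Near a regular point of $p$, the function $q$ is then a function of $p$, so the gradient lines of $p$ are geodesics. Since $\Delta p=-k(k+1)p$, the geodesic curvature $\operatorname{div}(\nabla p/|\nabla p|)$ is constant on each level arc. The level arcs are therefore coaxial circular arcs. By analyticity $p$ is zonal, which we have excluded.

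So $J\not\equiv0$. Its degree is at most $6k$, so it is nonzero at some point of $A_0$. The $(s+3)$-class $B$ of this point consists of nondegenerate solutions of three equations, of degrees at most $2$, $k$ and $2k$. Thus $|B|\le4k^2$.

*Some class lies in a group orbit.* The class $B$ is a $2$-design, so it contains a basis $b_1,b_2,b_3$. There are $|B|^3$ linear maps $\Lambda$ sending this basis into $B$. Consider all planes $(\Lambda b-b')^\perp$ with $b,b'\in B$ and $\Lambda b\ne b'$. There are at most $|B|^5<k_0/2$ of them, so some $x\in A_0$ avoids them all.

Let $x'$ lie in the $(s+4)$-class of $x$. There is a permutation $\pi$ of $B$ with $\langle x',b\rangle=\langle x,\pi b\rangle$ for all $b\in B$. Define $\Lambda$ by $\Lambda b_i=\pi b_i$. Then $x'=\Lambda^{\mathsf T}x$, and so $\langle x,\Lambda b-\pi b\rangle=0$ for all $b\in B$. By the choice of $x$, we get $\Lambda B=B$. Since $\sum_{b\in B}bb^{\mathsf T}$ is a scalar matrix, $\Lambda$ is orthogonal.

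The class of $x$ thus lies in an orbit of a finite subgroup of $O(3)$. Such a group has order at most $120$ or preserves a line. In either case the orbit is covered by $120$ planes, so the class is not a $240$-design. This contradicts $k_{s+4}\to\infty$.

**Case 2: for every $t$, we have $k_t\ge k_0/3$ for most $\nu$.**

By Theorem B.3, we can blow up at scale $\rho=c/k_0$ for an absolute constant $c$. The class $A_1$ lies in the zero set of a polynomial $F\not\equiv0$ of degree $k_0$. Take the base point at a maximum of $|F|$. By Bernstein's inequality on great circles, $F$ has no zero at angular distance less than $1/k_0$ from it. So this blow-up is not the whole plane. By Lemma A.5, either every blow-up is locally finite, or every blow-up consists of parallel lines.

*Locally finite limits.* Fix a blow-up. For each of the finitely many $\xi\in S$ with $\|\xi\|\le5$, choose a disc about $\xi$, of radius $R$ say, whose boundary avoids $S$ and whose intersection $F_\xi$ with $S$ is not collinear.

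Take $\eta$ small, then most $t$, then most $\nu$. All points within $\eta$ of $\xi$ in the chart have the same set $E\subseteq A_t$ of neighbors within distance $R\rho$. Those lying in $A_{t+1}$ therefore have the same multiset $\langle x,E\rangle$. The linear map $(u,v,z)\mapsto(u/\rho,v/\rho,z)$ brings the normalized moments of $E$ close to those of the spanning set $F_\xi\times\{1\}$. Applying its inverse transpose to $x$ preserves the inner products. So Lemma A.6 bounds the number of points of $A_{t+1}$ near $\xi$, independently of $\nu$.

Hence $A_{t+1}$ has at most $M$ points in the chart disc of radius $4$, with $M$ independent of $\nu$. This disc contains the $2\rho$-neighborhood of a point of $A_{t+2}$. All points of $A_{t+2}$ have the same distances to $A_{t+1}$. So each has at most $M$ neighbors in $A_{t+2}$ within distance $2\rho$, and the distances to them come from one list of at most $M$ values.

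Triangulate the boundary of the convex hull of $A_{t+2}$ and project it radially. Each triangle is inscribed in an empty cap. Since $A_{t+2}$ is $\rho$-dense, the edges have chord length at most $2\rho$ and the areas are $O(\rho^2)$. This contradicts Lemma A.7.

*Parallel lines.* The common profile is linear on some interval $[0,\gamma]$. So in every blow-up, distinct lines are at distance at least $\gamma$. Fix $\eta\ll\min(\gamma,1)$.

Let $e$ be a tangent direction at $o\in S^2$. Say that $(t,e)$ *fits* $o$ if, in the chart at $o$, there is a $1$-dense, $\gamma$-separated family of lines parallel to $e$ such that, on the disc of radius $10$, each of $A_t$ and this family lies within $\eta$ of the other.

For most $\nu$, every $o$ has a fitting pair. Otherwise, we could choose for most $\nu$ a base point with no fitting pair, and the blow-up at these points would not consist of parallel lines. Fix such a large $\nu$ and choose a fitting pair at every point.

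Let $\|o-o'\|\le\rho$, with pairs $(t,e)$ and $(t',e')$, where $t\le t'$. Since $A_{t'}\subseteq A_t$, a unit segment of the family at $o'$ stays within $3\eta$ of the family at $o$. By separation, it stays within $3\eta$ of a single line. So $e$ and $e'$ make an angle $O(\eta)$.

Average the orthogonal projections onto these directions, using a partition of unity subordinate to balls of radius $\rho/2$. At each point, the resulting matrix is $O(\eta)$-close to the projection onto a tangent line. Its top eigenline, projected to the tangent plane, gives a continuous line field on $S^2$. No such field exists. ∎

### A.6 From a Bounded Degree to an Axis

**Lemma A.10.** Fix $t$. For most $\nu$, if a $t$-class $A$ lies in a level set of a nonzero harmonic $p$ of degree $2$ or $4$, then this level set contains a circle through at least $33$ points of $A$.

*Proof.* Let $r$ be least such that some $x\in A$ has at least $257$ points of $A$ within distance $r$. Subsets of $A$ of diameter less than $r$ have at most $256$ points. So every ball of radius $2r$ contains at most $K$ points of $A$, for an absolute constant $K$.

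Let $B$ be the $(t+2)$-class of $x$, and consider the patches of points of $A$ within distance $r$ of each $x'\in B$. Their $(t+1)$-colors come from one list of at most $K$ colors. Each color allows at most $K$ distances up to $2r$ to points of $A$. So all distances within all patches come from one list of at most $K^2$ numbers, and the centered patches fall into boundedly many congruence types. By (H1), there is a patch $\Pi$ such that the number of orthogonal maps sending $\Pi$ into $A$ tends to infinity with $\nu$.

The complexified level set $\Sigma$ is a curve of degree at most $8$. Some irreducible component $\Gamma$ contains at least $33$ points of $\Pi$. Since $33>8\cdot4$, Bézout's theorem shows that each of the maps above sends $\Gamma$ to a component of $\Sigma$. So for most $\nu$, the stabilizer of $\Gamma$ in $O(3)$ has more than $120$ elements.

This closed subgroup contains a rotation of order greater than $8$. The orbit of a real point of $\Gamma$ off the rotation axis gives more than $8$ points of $\Gamma$ in one plane. Hence $\Gamma$ lies in that plane and is a circle. ∎

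**Proof of Theorem 4.1.** Take the global limit $\mu$, with support $S$. By Proposition A.9, a nonzero harmonic of fixed degree is constant on $A_{t+1}$ for some fixed $t$. Normalizing it and passing to the limit shows that $S\ne S^2$. By (K) and (H2), every $A_t$ has mean zero for most $\nu$, and so $\mu$ has mean zero. We distinguish two cases according to the second moment matrix of $\mu$.

**The second moment is not scalar.** For some $t$ and most $\nu$, the degree-$2$ component $p$ of $A_t$ is nonzero. It has a constant value $c$ on $A_{t+1}$. Apply Lemma A.10 to $A_{t+2}$, and choose coordinates in which the resulting circle is $\{z=h\}$.

If $h\ne0$, the form $p-c\|x\|^2$ vanishes on the cone over this circle. It is then a nonzero multiple of $z^2-h^2\|x\|^2$, contrary to (H2).

So $h=0$. After a rotation about the axis, $p-c\|x\|^2=z(av+bz)$, and $a\ne0$ by (H2). For $j\le6$, the sum $\sum_{y\in A_{t+1}}\langle x,y\rangle^j$ takes one value at $33$ points of the equator, so it is constant on the equator. Consequently, the sum over $A_{t+1}$ of any polynomial in $(u,v)$ of degree at most $6$ is unchanged when $A_{t+1}$ is rotated about the axis. Apply this to

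$$z^2(a^2v^2-b^2z^2)^2,\qquad\text{where } z^2=1-u^2-v^2.$$

This polynomial is nonnegative on $S^2$ and vanishes on $A_{t+1}$. It must therefore vanish on every parallel that meets $A_{t+1}$. Since $a\neq0$, the class $A_{t+1}$ lies on the equator and the poles.

Its unnormalized second moment matrix is thus $\operatorname{diag}(\alpha,\alpha,\beta)$, with $\beta\le2$ and $2\alpha+\beta=|A_{t+1}|$. By (H1), $\alpha\ne\beta$. So $z^2$ is known at time $t+2$, contrary to (H2).

**The second moment is scalar.** Then $S$ spans $\mathbb R^3$. If $S$ were finite, Lemma A.6 would bound $|A_{t+1}|$ for some $t$, contrary to (H1). A single circle cannot have both mean zero and scalar second moment. So $\mu$ is uniform on $\{z=\pm h_0\}$ in suitable coordinates, with $h_0^2=1/3$. We have

$$P_4(h_0)=-\tfrac7{18},\qquad P_6(h_0)=\tfrac29,\qquad P_8(h_0)=\tfrac{11}{72}. \tag{3}$$

For most $t$ and then most $\nu$, a multiple $p$ of the degree-$4$ component of $A_t$ is close to $P_4(z)$, and $A_{t+1}$ lies close to $S$. The level $P_4(z)=P_4(h_0)$ is regular and consists of the four circles $z^2\in\{1/3,\,11/21\}$. So the level set of $p$ containing $A_{t+1}$ consists of four disjoint smooth closed curves, one near each circle.

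By Lemma A.10, one of the two curves near $S$ is an exact circle $\Gamma$. Since $p$ is even, the other is $-\Gamma$. After adjusting the axis, we have $A_{t+1}\subseteq\{z=\pm h\}$ with $h$ close to $h_0$.

Lemma A.3 and (H1) now give $m(A_{t+1})>8$. For $\ell=4,6,8$, the degree-$\ell$ component of $A_{t+1}$ is therefore zonal, and is a positive multiple of $P_\ell(h)P_\ell(z)$. By (3) and (K), the functions $P_4(z)$, $P_6(z)$ and $P_8(z)$ are known at time $t+2$.

These three functions determine $w=z^2$. Indeed,

$$8P_4=35w^2-30w+3,\qquad 16P_6=231w^3-315w^2+105w-5,$$
$$128P_8=6435w^4-12012w^3+6930w^2-1260w+35.$$

If $w\ne w'$ give the same values of $P_4$ and $P_6$, then $w+w'=6/7$ and $ww'=1/49$. The divided difference of $128P_8$ at $w,w'$ is then $-24960/343\ne0$. So $z^2$ is known at time $t+2$, contrary to (H2).

Both cases are impossible, so the stabilization time is bounded. The assertion about pairs follows from Lemma 2.1. ∎

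## B: Background Theory

A nonzero Radon measure $\mu$ on $\mathbb R^d$ is *uniformly distributed* if, for every $r>0$, the mass $\mu(B(x,r))$ is the same for all $x\in\operatorname{supp}\mu$.

**Theorem B.1** (Kirchheim and Preiss 2002). The support of a uniformly distributed measure is a real analytic variety. For some integer $j$, the measure is a constant multiple of $j$-dimensional Hausdorff measure on its support.

**Theorem B.2** (Laurain and Petrache 2019, Theorem 9). If $j=1$, the support is a discrete union of congruent curves with constant curvatures, and any two of these curves are at constant positive distance from each other.

**Theorem B.3** (Fazekas and Levenshtein 1995). There is an absolute constant $c$ such that every $\tau$-design in $S^2$ is $(c/\tau)$-dense.

**Theorem B.4** (Dym and Gortler 2022). Let $\mathcal X\subseteq\mathbb R^{D\times n}$ be a permutation-invariant semialgebraic set of dimension at most $\delta$. For almost all $a_j\in\mathbb R^D$ and $b_j\in\mathbb R^n$, the functions

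$$\big\langle b_j,\ \operatorname{sort}(a_j^{\mathsf T}y_1,\dots,a_j^{\mathsf T}y_n)\big\rangle,\qquad j=1,\dots,2\delta+1,$$

separate the permutation orbits in $\mathcal X$.
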